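# Miniature copies of an outlier in the geometric median atlas under metamorphosis

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The geometric median has been proposed as a robust atlas for images under the metamorphosis metric, because a minority of the inputs cannot move it arbitrarily far in that metric. We ask what the atlas looks like when an outlier is actually sent to infinity, by multiplying one input image $J$ by a factor $\lambda\to\infty$. We answer this for Sobolev metrics of order $k>1+N/2$ on the $N$-dimensional torus and for any nonzero square-integrable $J$ that vanishes near the boundary of the field of view. The distance to $\lambda J$ grows only logarithmically, and we determine it up to $o(1)$. Along subsequences, the medians split into a fixed image and a copy of $\theta\lambda J$ that a diffeomorphism has shrunk toward one point. The fixed image, the point and the factor $\theta$ are determined by a minimizer of a variational problem that does not involve $J$. With equal weights, $\theta>0$ for an open dense set of clean samples. The whole outlier then reappears when the atlas is magnified, and for bounded data the $L^p$ norm of the atlas has exact order $\lambda^{1-2/p}$, $2\le p\le\infty$. Unboundedness for $p>2$ also holds on bounded domains, for generic samples and compactly supported outliers. If the deformations preserve volume, the atlas of bounded images stays bounded.

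## Introduction

An atlas summarizes a population of images, and it should not be spoiled by a few bad ones. Fletcher et al. (2009) addressed this by extending the geometric median to Riemannian manifolds. They showed that it tolerates the corruption of any minority of the data, and they built atlases with it under the metamorphosis metric, which charges for both deformation and change of intensity.

Their robustness theorem says that the atlas stays in a metric ball. In finite dimensions, on a complete manifold, such a ball is compact. In the space of images it is not, so the theorem leaves open what becomes of the atlas as an image. We study the simplest way of sending an input to infinity, which is to multiply it by a large number $\lambda$. This models an overexposed scan or an error in the intensity scale. The geometric median in $L^2$ handles such an outlier well, since it gives it a weight of order $1/\lambda$ at every pixel.

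Under metamorphosis the outcome is different. A cheap way to produce a very bright image is to paint a tiny copy of it and then inflate the copy. The pull of the outlier on the atlas is the first stage of this process. We prove four things:

i) For non-sticky samples, as defined below, one rescaled and compactly supported image makes the atlas unbounded in every $L^p$ with $p>2$ (Theorem 2). With equal weights this happens for an open dense set of samples (Theorem 5).

ii) On the torus, the distance to an overexposed image with a zero background has an exact logarithmic asymptotic (Theorem 3).

iii) In the same setting we describe every limit of the atlas. For non-sticky samples the atlas contains a miniature of the outlier, whose brightness is proportional to $\lambda$ (Theorem 4).

iv) The effect disappears for volume-preserving deformations (Theorem 6).

## Background

### Metamorphosis in material coordinates

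Images are elements of $L^2(\mathbb T)$, where $\mathbb T=\mathbb R^N/\mathbb Z^N$, and $\|\cdot\|$ is the $L^2$ norm. Let $V$ be the space of $H^k$ vector fields with norm $\|v\|_V^2=\int\langle(\alpha-\Delta)^kv,v\rangle\,dx$, where $\alpha>0$ and $k>1+N/2$ is an integer. Then $V$ embeds in $C^{1,\beta}$ for some $\beta>0$. Put

$$\kappa^2=\sum_{\xi\in2\pi\mathbb Z^N}\frac{|\xi|^2}{(\alpha+|\xi|^2)^k},\qquad u(x)=\frac1\kappa\sum_{\xi\in2\pi\mathbb Z^N}\frac{\xi\sin(\xi\cdot x)}{(\alpha+|\xi|^2)^k},\qquad u_y=u(\cdot-y).$$

The Fourier series give

$$\|u_y\|_V=1,\qquad \operatorname{div}v(y)=\kappa\langle v,u_y\rangle_V. \tag{1}$$

They also give $u(0)=0$, $Du(0)=(\kappa/N)\mathrm{Id}$, and $\operatorname{div}u(x)<\kappa$ for $x\ne0$. Thus $\kappa$ is the fastest rate at which a unit field can expand volume.

Deformations are generated by a closed subspace $W\subset V$. The choice $W=V$ is the periodic model. The choice $W=H^k_0(\Omega)$, the closure of the smooth fields with compact support in an open set $\Omega\subset\mathbb T$, is the model on $\Omega$, with images extended by zero. Every bounded domain fits in $\mathbb T$ after a change of units. We also choose the unit of intensity so that the usual parameter $\sigma$ equals 1.

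A metamorphosis (Miller and Younes, 2001; Trouvé and Younes, 2005b) is a pair $v\in L^2([0,T];W)$, $\mu\in H^1([0,T];L^2)$. Let $\varphi_t$ be the flow of $v$ and $j_t=\det D\varphi_t$. The image path is $I_t=\mu_t\circ\varphi_t^{-1}$, and its squared speed is $\|v_t\|_V^2+\int|\partial_t\mu_t|^2j_t\,dx$. The distance $d$ is the infimum of lengths. In particular $d(I,I')\le\|I-I'\|$.

Fix $v$ and the endpoints $I,I'$. By the Cauchy–Schwarz inequality the best $\mu$ satisfies $\partial_t\mu_t=p/j_t$ and has intensity energy $Z$, where

$$A=\int_0^T\frac{dt}{j_t},\qquad p=\frac{I'\circ\varphi_T-I}{A},\qquad Z=\int\frac{(I'\circ\varphi_T-I)^2}{A}\,dx. \tag{2}$$

This reduction and the existence of minimizing paths go back to Trouvé and Younes (2005a). Existence also follows from Lemma 1 below. Thus $d(I,I')^2$ is the minimum of $\int_0^1\|v_t\|_V^2dt+Z$ over fields on $[0,1]$. Rescaling time shows that, for every $T$ and $v$,

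$$d(I,I')\le S_T+\tfrac12Z,\qquad S_t=\tfrac12\int_0^t(1+\|v_s\|_V^2)\,ds. \tag{3}$$

By a *geodesic* we mean a minimizing path of unit speed. For a geodesic, $\|v_t\|_V\le1$ and $T=d(I,I')=S_T+Z/2$.

Along any path, $r=\|I_t\|$ satisfies $|r'|\le(\int|\partial_t\mu|^2j_t)^{1/2}+\kappa r\|v_t\|_V/2$. This is at most $(1+\kappa^2r^2/4)^{1/2}$ times the speed. Hence

$$|G(\|I\|)-G(\|I'\|)|\le d(I,I'),\qquad G(r)=\frac2\kappa\operatorname{arsinh}\frac{\kappa r}{2}. \tag{4}$$

For a geodesic with $T\ge1$ we have $j_t\le e^{\kappa t}$, $\int j_t\,dx=1$, and $T^2\le A\int_0^Tj_t\,dt$. Therefore

$$A\ge c_0:=\frac{1-e^{-\kappa}}\kappa,\qquad\int\frac{dx}{A}\le\frac1T. \tag{5}$$

### Concentrating sequences of images

Following Lions (1985), we record the mass lost in a weak limit by a measure. We write $f_l\rightharpoonup(m,\nu)$ if $f_l\to m$ weakly in $L^2$ and $(f_l-m)^2dx\to\nu$ weakly as measures. Every bounded sequence has a subsequence of this kind. Define

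$$D(m,\nu;I)^2=\inf_v\left\{\int_0^1\|v_t\|_V^2\,dt+\int\frac{(I\circ\varphi_1-m)^2}{A}\,dx+\int\frac{d\nu}{A}\right\}.$$

**Lemma 1.** The infimum is attained, so $D$ is strictly increasing in $\nu$. If $f_l\rightharpoonup(m,\nu)$, then $d(f_l,I)\to D(m,\nu;I)$. Moreover,

$$d(m,I)^2\le D(m,\nu;I)^2\le d(m,I)^2+e^{\kappa d(m,I)}\nu(\mathbb T). \tag{6}$$

**Proof.** If $v^l\to v$ weakly in $L^2([0,1];W)$, the flows converge uniformly (Younes, 2010). By Eq. (1), $\log j_t(x)=\kappa\int_0^t\langle v_s,u_{\varphi_s(x)}\rangle_Vds$. Since $y\mapsto u_y$ is continuous into $V$, the Jacobians converge uniformly as well. Thus $1/A^l\to1/A$ uniformly and $I\circ\varphi_1^l\to I\circ\varphi_1$ in $L^2$. Expanding the square gives

$$\int\frac{(I\circ\varphi^l_1-f_l)^2}{A^l}\,dx\to\int\frac{(I\circ\varphi_1-m)^2}{A}\,dx+\int\frac{d\nu}A.$$

Weak lower semicontinuity of $\int\|v_t\|_V^2dt$ now gives $\liminf d(f_l,I)\ge D$, and the same argument gives attainment. Keeping $v$ fixed gives $\limsup d(f_l,I)\le D$. For Eq. (6), use an optimal field for $d(m,I)$, which has $A\ge e^{-\kappa d(m,I)}$. ∎

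### Earlier work on the robustness of medians

Lopuhaä and Rousseeuw (1991) found the breakdown point of the Euclidean geometric median, and Fletcher et al. (2009) carried the result to manifolds. Arnaudon et al. (2011) locate the median when most of the data lie in a ball. Nienkötter et al. (2025) give displacement bounds in arbitrary metric spaces. All of these measure the damage in the distance that defines the median.

The closest work on stronger norms that we know is that of Carlier et al. (2023) on Wasserstein medians. They obtain density bounds in one dimension and show that these fail in higher dimensions. For time-discrete metamorphosis, Berkels et al. (2015) show that intensities along geodesics are Jacobian-weighted averages and obey a maximum principle. To our knowledge, neither the large-contrast behavior of the metamorphosis distance nor the limit of the median has been determined before.

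## The median atlas with an overexposed image

Fix clean images $I_1,\dots,I_{n-1}$ with weights $w_i>0$, and an image $J\neq0$ with weight $\varepsilon\in(0,1/2)$, where $\sum w_i=1-\varepsilon$. For $\lambda\ge1$ put

$$F(m)=\sum_iw_i\,d(m,I_i),\qquad F_\lambda(m)=F(m)+\varepsilon\,d(m,\lambda J),\qquad\ell(\lambda)=d(0,\lambda J).$$

A minimizer of $F$ is a *clean median*. We write $m_\lambda$ for any minimizer of $F_\lambda$. Uniqueness is never assumed. The first theorem collects what the standard arguments give.

**Theorem 1.** Both $F$ and $F_\lambda$ have minimizers. The medians $m_\lambda$ are bounded in $L^2$ uniformly in $\lambda$, and $\|m_\lambda\|_\infty\le\max\{\lambda\|J\|_\infty,\max_i\|I_i\|_\infty\}$.

**Proof.** If $F_\lambda(m)\le F_\lambda(0)$, the triangle inequality gives $(1-2\varepsilon)d(0,m)\le2F(0)$. Then Eq. (4) bounds $\|m\|$. The same holds for $F$. Lemma 1 gives weak lower semicontinuity, and hence existence. If $|m|$ exceeds the stated bound on a set of positive measure, truncating $m$ strictly decreases $Z$ in Eq. (2) for every field and every input. It therefore decreases every distance. ∎

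A median can rest on a data point and ignore the outlier altogether, and we must exclude this case. For a clean median $m$, let $w(m)$ be the total weight of the clean images equal to $m$. Let $F^m$ be the part of the sum $F$ coming from the other images, and let

$$\gamma(m)=\limsup_{d(m',m)\to0}\frac{(F^m(m)-F^m(m'))_+}{d(m,m')}$$

be its descending slope. We call the sample *sticky* if $\gamma(m)^2+\varepsilon^2\le w(m)^2$ for every clean median $m$. This is an analogue of the optimality test at a data point in Kuhn (1973). In particular, a sample is not sticky if some clean median differs from all the inputs.

**Lemma 2.** For $m\in L^2$ and $h\ge0$ let

$$\Psi(m,h)=\sum_iw_i\left(d(m,I_i)^2+e^{\kappa d(m,I_i)}h^2\right)^{1/2}-\varepsilon G(h).$$

If the sample is not sticky, then

$$\inf\Psi<\min F. \tag{7}$$

**Proof.** Take a clean median $m$ with $\gamma^2+\varepsilon^2>w^2$. There are $t\to0^+$, along a sequence, and images $m_t$ with $d(m,m_t)=\gamma t$ and $F^m(m_t)\le F^m(m)-\gamma^2t+o(t)$. If $\gamma=0$ we take $m_t=m$. For $I_i\ne m$, the term $h^2$ changes the corresponding summand by $O(h^2)$. Also $G(h)=h+O(h^3)$. Hence

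$$\Psi(m_t,\varepsilon t)-F(m)\le t\left(w\sqrt{\gamma^2+\varepsilon^2}-\gamma^2-\varepsilon^2\right)+o(t),$$

which is negative for small $t$. ∎

### Breakdown under a change of contrast

The next lemma says that the distance to a bright image is insensitive to changes that do not concentrate.

**Lemma 3.** Let $\lambda\to\infty$ along a sequence on which $\ell(\lambda)-\ell(\lambda/2)$ is bounded above. Let $f_\lambda$ be bounded in $L^2$.

(a) The intensity energy $Z$ of a geodesic from $f_\lambda$ to $\lambda J$ is bounded.

(b) If the functions $g_\lambda^2$ are uniformly integrable, then $d(f_\lambda+g_\lambda,\lambda J)-d(f_\lambda,\lambda J)\to0$.

**Proof.** The length $T$ tends to infinity by Eq. (4). Using the same field between $f_\lambda/2$ and $\lambda J/2$ in Eq. (3) gives

$$\ell(\lambda/2)-\|f_\lambda\|/2\le T-\tfrac38Z\le\ell(\lambda)+\|f_\lambda\|-\tfrac38Z,$$

which proves (a).

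By Eq. (5), for every $K>0$,

$$Y:=\int\frac{g_\lambda^2}A\,dx\le\frac{K^2}T+\frac1{c_0}\int_{|g_\lambda|>K}g_\lambda^2\,dx,$$

so $Y\to0$. Then $d(f_\lambda+g_\lambda,\lambda J)\le S_T+\frac12(\sqrt Z+\sqrt Y)^2=T+o(1)$. Exchanging the roles of $f_\lambda$ and $f_\lambda+g_\lambda$ proves (b). ∎

**Theorem 2.** Let $W=H^k_0(\Omega)$, where $\Omega\subset\mathbb T$ is open and may be all of $\mathbb T$. Suppose that $J$ has compact support in $\Omega$ and that the sample is not sticky. Then, for any choice of medians, $\sup_\lambda\|m_\lambda\|_p=\infty$ for every $p>2$.

**Proof.** Write $J$ as a finite sum of pieces $J_a$, each supported in a small closed ball in $\Omega$ with center $c_a$. Take a smooth field with compact support in $\Omega$ that equals $c_a-x$ on this ball. Its flow for time $(2/N)\log\lambda$ reduces the norm of $\lambda J_a$ to $\|J_a\|$. Starting from any image, we can apply this flow, add the shrunken piece, and undo the flow. This adds $\lambda J_a$ at a cost of $O(1+\log\lambda)$.

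Therefore $\ell(\lambda)=O(1+\log\lambda)$. It follows that the hypothesis of Lemma 3 holds along a sequence of powers of 2. We restrict $\lambda$ to this sequence.

By Lemma 2 choose $(m,h)$ with $\Psi(m,h)<\min F$. Let $f_\lambda$ be the image at time $G(h)$ on a geodesic from $0$ to $\lambda J$. Then $d(f_\lambda,\lambda J)=\ell(\lambda)-G(h)$, and $\|f_\lambda\|\le h$ by Eq. (4). The function $p$ of Eq. (2) satisfies

$$\int|p|\,dx\le\left(\int p^2A\,dx\right)^{1/2}\left(\int\frac{dx}A\right)^{1/2}\le(Z/T)^{1/2}\to0.$$

Up to time $G(h)$ the Jacobians are uniformly bounded above and below. Thus $f_\lambda\to0$ in $L^1$, and so weakly in $L^2$. Lemmas 1 and 3 give

$$\limsup\,[F_\lambda(m+f_\lambda)-\varepsilon\ell(\lambda)]\le\Psi(m,h)<\min F.$$

Suppose the $m_\lambda$ were bounded in $L^p$ for some $p>2$. Their squares would be uniformly integrable, so Lemma 3 would give $d(m_\lambda,\lambda J)-\ell(\lambda)\to0$. Then $\liminf[F_\lambda(m_\lambda)-\varepsilon\ell(\lambda)]\ge\min F$, which contradicts the minimality of $m_\lambda$. ∎

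All the inputs in Theorem 2 may be smooth. The spikes are created by the median.

### The distance to an overexposed image

In this section and the next, $W=V$. For a field $v$ define

$$e^\pm_{[a,b]}(x)=\int_a^b\|v_t\mp u_{\varphi_t(x)}\|_V^2\,dt.$$

These measure how far $v$ is from expanding ($+$) or contracting ($-$) optimally along the trajectory of $x$. Reversing time exchanges them. By Eq. (1),

$$\log j_t(x)=\kappa S_t-\tfrac\kappa2e^+_{[0,t]}(x)=-\kappa S_t+\tfrac\kappa2e^-_{[0,t]}(x). \tag{8}$$

Define

$$\Gamma(J)=\inf_v\int J^2\exp\left(\tfrac\kappa2e^-_{[0,\infty)}\right)dx,\qquad\ell_*(\lambda)=\frac1\kappa\log\left(\kappa^2\lambda^2\Gamma(J)\right),$$

where $v$ ranges over $L^2_{\rm loc}([0,\infty);V)$. Clearly $\Gamma(J)\ge\|J\|^2$.

The constant $\Gamma(J)$ is finite whenever $J$ vanishes outside a compact subset of the cube $(-\frac12,\frac12)^N$, as a masked brain image does. To see this, use a smooth field to bring the support close to $0$ in finite time, and then use $v=-u$. The trajectories approach $0$ exponentially, and

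$$\|u_y-u\|_V^2=2-\frac2\kappa\operatorname{div}u(y)\le C|y|^\beta.$$

Hence $e^-_{[0,\infty)}$ is bounded on the support.

**Theorem 3.** Let $W=V$ and $\Gamma(J)<\infty$. For each fixed image $I$,

$$d(I,\lambda J)=\ell_*(\lambda)+o(1)\qquad\text{as }\lambda\to\infty.$$

More precisely:

(a) Given $m\in L^2$, $h\ge0$, $x_0\in\mathbb T$ and $\delta>0$, there are $f_\lambda\rightharpoonup(m,h^2\delta_{x_0})$ with $\limsup[d(f_\lambda,\lambda J)-\ell_*(\lambda)]\le-G(h)+\delta$.

(b) Suppose $f_\lambda\rightharpoonup(m,\nu)$ along a sequence $\lambda\to\infty$. There are a subsequence and a point $x_0$ such that, with $h^2=\nu(\{x_0\})$, we have $\liminf[d(f_\lambda,\lambda J)-\ell_*(\lambda)]\ge-G(h)$.

(c) Suppose the difference in (b) converges to $-G(h)$, and put $\theta=\kappa h/\sqrt{4+\kappa^2h^2}$. There are $C^1$ diffeomorphisms $\phi_\lambda$ with $\det D\phi_\lambda\le C\lambda^2$, and sets $E_\lambda$ shrinking to $x_0$, such that

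$$\|f_\lambda1_{E_\lambda}\|\to h,\qquad\|(f_\lambda-\theta\lambda J\circ\phi_\lambda)1_{E_\lambda}\|\to0,\qquad\|\lambda^{-1}f_\lambda\circ\phi_\lambda^{-1}-\theta J\|\to0.$$

**Proof.** The first assertion follows from (a) with $h=0$ and (b) with $\nu=0$. We use Lemmas 4–6 of the Appendix.

*Part (a).* Choose $v$ for which the integral $\Gamma'$ in the definition of $\Gamma(J)$ is at most $e^{\kappa\delta/2}\Gamma(J)$. Choose $\rho>h$ so large that $G(\rho)\le(2/\kappa)\log(\kappa\rho)+\delta/2$. By Eq. (8),

$$\|\lambda J\circ\varphi_s^{-1}\|^2=\lambda^2e^{-\kappa S_s}\int J^2\exp\left(\tfrac\kappa2e^-_{[0,s]}\right)dx.$$

This tends to $0$ as $s\to\infty$. For large $\lambda$ it therefore equals $\rho^2$ at some time $s=s_\lambda$, and $s_\lambda\to\infty$. The image $f=\lambda J\circ\varphi_s^{-1}$ satisfies

$$d(f,\lambda J)\le S_s\le\frac1\kappa\log\frac{\lambda^2\Gamma'}{\rho^2}\le\ell_*(\lambda)-G(\rho)+\delta. \tag{9}$$

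Let $B_M=\{e^-_{[0,\infty)}\le M\}$. The integral of $f^2$ outside $\varphi_s(B_M)$ is at most

$$\frac{\rho^2}{\|J\|^2}\int_{\mathbb T\setminus B_M}J^2\exp\left(\tfrac\kappa2e^-_{[0,\infty)}\right)dx,$$

which tends to $0$ as $M\to\infty$, uniformly in $\lambda$. For fixed $M$, the diameter of $\varphi_s(B_M)$ tends to $0$ by Lemma 4. After a translation depending on $\lambda$, we thus have $f\rightharpoonup(0,\rho^2\delta_{x_0})$. By Lemma 6 the translation changes $d(f,\lambda J)$ by $o(1)$.

Next we reduce the mass from $\rho^2$ to $h^2$. Let $t_0=G(h)$ and $t_1=G(\rho)$. Let $\chi_t$ be the flow of $\tanh(\kappa t/2)u_{x_0}$, normalized by $\chi_{t_1}=\mathrm{id}$. Consider the path

$$\frac{\tanh(\kappa t/2)}{\tanh(\kappa t_1/2)}\,f\circ\chi_t^{-1},\qquad t_0\le t\le t_1.$$

The flow fixes $x_0$ and has Jacobian $\cosh^2(\kappa t/2)/\cosh^2(\kappa t_1/2)$ there. Since $f$ concentrates at $x_0$ and $\rho=(2/\kappa)\sinh(\kappa t_1/2)$, the squared speed converges uniformly to

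$$\tanh^2(\kappa t/2)+\cosh^{-2}(\kappa t/2)=1.$$

The image at time $t_0$ converges to $(0,h^2\delta_{x_0})$, and its distance from $f$ is at most $G(\rho)-G(h)+o(1)$. With Eq. (9), this proves (a) for $m=0$.

The case $h=0$, together with Eq. (4), shows that

$$\ell(\lambda)=(2/\kappa)\log\lambda+O(1). \tag{10}$$

So Lemma 3 applies along every sequence. It allows us to add $m$ at a cost of $o(1)$, which completes (a).

*Part (b).* Take a geodesic from $f=f_\lambda$ to $\lambda J$, with field $v$ and length $T$. Write $\phi=\varphi_T$ and $e=e^+_{[0,T]}$. By Eq. (10) and Lemma 3, $e^{\kappa T}\le C\lambda^2$ and $Z\le C$.

*Step 1: almost all of $J$ comes from a tiny set.* Since $\|v_t\|_V\le1$, we have $S_T-S_t\le T-t$ and $e^+_{[t,T]}\ge e-4t$. Eq. (8) gives

$$\frac{j_T}{j_t}\le\exp\left(\kappa(T-t)-\tfrac\kappa8(e-4t)\right),\qquad\text{so}\qquad Aj_T\le\frac2\kappa\exp\left(\kappa T-\tfrac\kappa8e\right).$$

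By Eq. (5), $\int(\lambda J\circ\phi)^2A^{-1}dx\le2Z+2\|f\|^2/c_0\le C$. Changing variables in this integral yields

$$\int J^2\exp\left(\tfrac\kappa8\,e\circ\phi^{-1}\right)dy\le C.$$

Let $E=\{e\le\sqrt T\}$. Then the integral of $J^2$ outside $\phi(E)$ tends to $0$. Lemma 4, applied to the reversed field, gives $\operatorname{diam}E\le e^{-\kappa T/(3N)}$ for large $T$. Pass to a subsequence along which $E$ shrinks to a point $x_0$. Then $\eta=\|f1_E\|$ satisfies $\limsup\eta\le h$.

*Step 2: $A$ is nearly constant on $E$.* Put $\tau=T^{2/3}$. On $E$, Eq. (8) gives $1/j_t\le\exp(\kappa\sqrt T/2-\kappa t/2)$. Hence

$$\hat A:=\int_0^\tau\frac{dt}{j_t}+\frac1{\kappa j_\tau}=A+o(1)\quad\text{uniformly on }E.$$

For $t\le\tau$, the oscillation of $\log j_t$ on $E$ is at most $C\tau(e^{C\tau}\operatorname{diam}E)^\beta$, which tends to $0$. Let $a\ge c_0$ be the value of $A$ at one point of $E$. Then $A/a\to1$ and $\hat A/a\to1$ uniformly on $E$. Put $\Lambda(b)=\log b+1/b-1$. Lemma 5 gives

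$$e^+_{[0,\tau]}\ge\frac4\kappa\Lambda(\kappa a)-o(1)\quad\text{uniformly on }E. \tag{11}$$

*Step 3: the later part of the path.* Extend the reversed fields $s\mapsto-v_{T-s}$ by zero. Along a subsequence they converge weakly in $L^2_{\rm loc}([0,\infty);V)$, and their flows converge locally uniformly. By weak lower semicontinuity, $\liminf e^+_{[\tau,T]}(\phi^{-1}(y))$ is at least the value $e^-_{[0,\infty)}(y)$ of the limit field, for every $y$. We may also assume that $J^21_{\phi(E)}\to J^2$ almost everywhere. Fatou's lemma gives

$$\liminf\int_{\phi(E)}J^2\exp\left(\tfrac\kappa2e^+_{[\tau,T]}\circ\phi^{-1}\right)dy\ge\Gamma(J). \tag{12}$$

*Step 4: the lower bound.* Let $g=\lambda(J\circ\phi)1_E$, $R=\|g\|$ and $Q=\|g-f1_E\|^2$. By Eqs. (8), (11) and (12),

$$R^2=\lambda^2e^{-\kappa S_T}\int_{\phi(E)}J^2\exp\left(\tfrac\kappa2e\circ\phi^{-1}\right)dy\ge(1-o(1))\,\lambda^2e^{-\kappa S_T+2\Lambda(\kappa a)}\,\Gamma(J).$$

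Step 2 and the boundedness of $Z$ give $Z\ge Q/a-o(1)$. Since $T=S_T+Z/2$,

$$T-\ell_*(\lambda)\ge\frac2\kappa\left[\Lambda(\kappa a)+\frac{\kappa Q}{4a}-\log(\kappa R)\right]-o(1)\ge\frac2\kappa\log\frac{1+\kappa^2Q/4}{\kappa R}-o(1).$$

The last step minimizes over $a$, and the minimum is at $\kappa a=1+\kappa^2Q/4$. Put $H=(\eta^2+4/\kappa^2)^{1/2}$, so that $\kappa(H-\eta)/2=e^{-\kappa G(\eta)/2}$. Expanding $Q$ gives

$$\frac{1+\kappa^2Q/4}{\kappa R}=e^{-\kappa G(\eta)/2}+\frac{\kappa(R-H)^2}{4R}+\frac\kappa2\left(\eta-\frac{\langle f,g\rangle}R\right). \tag{13}$$

The last two terms are nonnegative and $\limsup\eta\le h$. This proves (b).

*Part (c).* If $T-\ell_*(\lambda)\to-G(h)$, Eq. (13) forces

$$\eta\to h,\qquad R\to(h^2+4/\kappa^2)^{1/2},\qquad\langle f,g\rangle/R\to h.$$

Thus $\theta R\to h$ and $\|f1_E-\theta g\|^2=\eta^2-2\theta\langle f,g\rangle+\theta^2R^2\to0$.

By Eq. (8), $j_T\le C\lambda^2e^{-\kappa e/2}$. Therefore

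$$\|\lambda^{-1}f\circ\phi^{-1}-\theta J1_{\phi(E)}\|^2=\lambda^{-2}\int(f-\theta g)^2j_T\,dx\le C\|f1_E-\theta g\|^2+Ce^{-\kappa\sqrt T/2}\|f\|^2\to0.$$

Finally $J1_{\phi(E)}\to J$ in $L^2$ by Step 1. ∎

### The limit of the median atlas

Theorem 3 shows that a spike of norm $h$ can bring an image closer to the outlier by $G(h)$, whatever the outlier is. Lemma 1 gives the price of the spike in the clean distances. The balance between the two is

$$\Phi(m,h,x)=\sum_iw_i\,D(m,h^2\delta_x;I_i)-\varepsilon G(h),\qquad m\in L^2,\ h\ge0,\ x\in\mathbb T.$$

This functional does not depend on $J$.

**Theorem 4.** Let $W=V$ and $\Gamma(J)<\infty$. Every sequence $\lambda\to\infty$ has a subsequence along which $m_\lambda\rightharpoonup(m,h^2\delta_{x_0})$, where $(m,h,x_0)$ minimizes $\Phi$. Along it there are $C^1$ diffeomorphisms $\phi_\lambda$ and sets $E_\lambda$ shrinking to $x_0$ such that, in $L^2$,

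$$m_\lambda=m+\theta\lambda\,(J\circ\phi_\lambda)1_{E_\lambda}+o(1),\qquad\frac{m_\lambda\circ\phi_\lambda^{-1}}\lambda\to\theta J,\qquad\theta=\frac{\kappa h}{\sqrt{4+\kappa^2h^2}}. \tag{14}$$

If the sample is not sticky, then $\theta>0$. If in addition all the images are bounded, then for each $p\in[2,\infty]$ there are $c,C>0$ such that, for all large $\lambda$,

$$c\lambda^{1-2/p}\le\|m_\lambda\|_p\le C\lambda^{1-2/p}.$$

**Proof.** Theorem 3(a) and Lemma 1 give $\limsup[\min F_\lambda-\varepsilon\ell_*(\lambda)]\le\inf\Phi$. By Theorem 1 we can pass to a subsequence with $m_\lambda\rightharpoonup(m,\nu)$. Refine it as in Theorem 3(b), obtaining $x_0$ and $h$. Then

$$\inf\Phi\ge\liminf\,[F_\lambda(m_\lambda)-\varepsilon\ell_*(\lambda)]\ge\sum_iw_iD(m,\nu;I_i)-\varepsilon G(h)\ge\Phi(m,h,x_0).$$

Equality must hold throughout. So $(m,h,x_0)$ is a minimizer, and $\nu=h^2\delta_{x_0}$ because $D$ is strictly increasing in $\nu$. Since $F(m_\lambda)$ converges by Lemma 1, we also get $d(m_\lambda,\lambda J)-\ell_*(\lambda)\to-G(h)$.

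Theorem 3(c) now applies. Both $\|m_\lambda-m\|$ and $\|(m_\lambda-m)1_{E_\lambda}\|$ tend to $h$, so the part of $m_\lambda-m$ outside $E_\lambda$ tends to $0$. This proves Eq. (14).

If the sample is not sticky, Eqs. (6) and (7) give $\min\Phi\le\inf\Psi<\min F$. Since $\Phi(m,0,x)=F(m)$, we must have $h>0$.

The upper bound for $\|m_\lambda\|_p$ follows from Theorem 1 by interpolation. For the lower bound, use $\det D\phi_\lambda\le C\lambda^2$ to get

$$\|m_\lambda\|_p\ge(C\lambda^2)^{-1/p}\|m_\lambda\circ\phi_\lambda^{-1}\|_p\ge(C\lambda^2)^{-1/p}\,\lambda\,(\theta\|J\|-o(1)).$$

Every sequence has a subsequence with such a bound, so the bound holds for all large $\lambda$. ∎

The second limit in Eq. (14) says that, when $\theta>0$, the atlas retains the entire outlier. Magnifying the atlas around $x_0$ by a suitable diffeomorphism and dividing by $\theta\lambda$ recovers $J$ in the limit.

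## Applications

### Equal weights

Let $n\ge3$ and $w_i=\varepsilon=1/n$. Some hypothesis on the sample is still needed. If a clean image minimizes the sum of distances to the other clean images, the triangle inequality shows that it is a median for every $\lambda$. The next theorem shows that such behavior is exceptional.

**Theorem 5.** With equal weights, the conclusions of Theorems 2 and 4 for non-sticky samples hold on an open dense set of clean samples in $(L^2)^{n-1}$. This set does not depend on $J$. For $n=3$ it contains every pair of distinct images.

**Proof.** Both theorems use the hypothesis only through Eq. (7). This is an open condition, because $\inf\Psi$ is upper semicontinuous and $\min F$ is continuous in the sample. For $n=3$, the midpoint of a geodesic between distinct images is a clean median and is not an input. It remains to show that non-sticky samples are dense.

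Start with distinct images and fix $\delta>0$. Replace $I_1$ by $I_1+\delta f_l$, where $f_l(x)=\sqrt2\cos(2\pi lx_1)$. Since $f_l\rightharpoonup(0,dx)$, Lemma 1 shows that the mutual distances stay bounded above and below for large $l$.

Suppose the perturbed sample is sticky for infinitely many $l$. Then a clean median is one of its images, say $I_q$, and $\gamma(I_q)=0$. Take optimal fields on $[0,1]$ from $I_q$ to each other $I_i$. Let $d_i$ be the distances and let $A^i,p_i$ be as in Eq. (2). Put $P=\sum_{i\ne q}p_i/d_i$. Keeping the fields fixed gives

$$\sum_{i\ne q}d(I_q+tP,I_i)\le\sum_{i\neq q}d_i-t\|P\|^2+O(t^2),\qquad d(I_q,I_q+tP)\le t\|P\|.$$

Hence $P=0$.

Pass to a subsequence on which $q$ is fixed, the $d_i$ converge, and the fields converge weakly. As in Lemma 1, $P$ is then the sum of an $L^2$-convergent sequence and the term

$$\frac{\delta\,f_l\circ\varphi^1_1}{d_1A^1}\quad\text{if }q\ne1,\qquad-\delta f_l\sum_{i\ne1}\frac1{d_iA^i}\quad\text{if }q=1.$$

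Here $\varphi^1$ is the flow from $I_q$ to the perturbed first image. This term tends weakly to $0$, and its norm is bounded below. So it has no strongly convergent subsequence, which contradicts $P=0$. ∎

### Volume-preserving deformations

The final result identifies compression as the cause of the breakdown. It includes the ordinary $L^2$ median, which is the case $W=\{0\}$.

**Theorem 6.** Suppose that every field in $W$ is divergence free and that all the images are bounded. Then $\sup_{\lambda\ge1}\|m_\lambda\|_\infty<\infty$.

**Proof.** On $[0,1]$ we now have $A=1$, and deformations preserve the $L^2$ norm. By Theorem 1, the distances $d_i=d(m_\lambda,I_i)$ are bounded and $d_0=d(m_\lambda,\lambda J)\ge\lambda\|J\|-C$. It suffices to treat large $\lambda$ with $m_\lambda$ different from every input. Fix optimal fields and differentiate in $m$. This gives

$$m_\lambda=\frac{\sum_i(w_i/d_i)\,I_i\circ\varphi_1^i+(\varepsilon/d_0)\,\lambda J\circ\varphi^0_1}{\sum_iw_i/d_i+\varepsilon/d_0}.$$

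The denominator is bounded below and $\lambda/d_0$ is bounded above, so the right side is uniformly bounded. ∎

## Conclusion and discussion

The metric breakdown theorem for the median atlas is not contradicted by these results, since the atlas does remain in a fixed ball. But that ball contains arbitrarily bright miniatures. In the setting of Theorem 4, and for generic samples with equal weights, the median selects one. It limits the influence of an overexposed image by reducing its volume, while its brightness remains proportional to $\lambda$.

The results concern the continuous model. On a fixed pixel grid all norms are equivalent and a miniature cannot shrink below one pixel, so the dependence on resolution is a separate question. We have not proved that the minimizer of $\Phi$ is unique. For outliers with $\Gamma(J)=\infty$, and on domains with boundary, we have shown unboundedness but have not identified the limit. The case of several different outliers, which may share a miniature or require separate ones, is also open.

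## Appendix

Here we prove the three estimates used in Theorem 3. Constants depend only on $V$.

**Lemma 4.** If $e^-_{[0,s]}(y)\le M$ and $e^-_{[0,s]}(y')\le M$, then

$$\operatorname{dist}(\varphi_s(y),\varphi_s(y'))\le\exp\left(-\frac{\kappa s}{2N}+C(1+M+\sqrt{Ms})\right).$$

**Proof.** Let $q(t)$ be the distance between the two trajectories, and let $\zeta(t)=\|v_t+u_{\varphi_t(y)}\|_V$. Choose $r_0<1/2$ with $\langle u(x),x\rangle\ge\kappa|x|^2/(2N)$ for $|x|\le r_0$. Then

$$(\log q)'\le-\frac\kappa{2N}+C\zeta\quad\text{when }q<r_0,\qquad(\log q)'\le C(1+\zeta)\quad\text{always}.$$

When $q\ge r_0$, the quantity $\|u_{\varphi_t(y)}-u_{\varphi_t(y')}\|_V^2$ is bounded below by a positive constant, because $\operatorname{div}u<\kappa$ away from $0$. Its time integral is at most $4M$. So $q\ge r_0$ on a set of times of measure at most $CM$. Integrate, using $\int_0^s\zeta\,dt\le\sqrt{Ms}$. ∎

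The next lemma is a form of an inequality of Carleson and Chang (1986). We include a proof.

**Lemma 5.** At every point, $e^+_{[0,\tau]}\ge(4/\kappa)\Lambda(\kappa\hat A)$, where $\hat A=\int_0^\tau j_t^{-1}dt+(\kappa j_\tau)^{-1}$ and $\Lambda(b)=\log b+1/b-1$.

**Proof.** Let $\omega=\kappa^{-1}\partial_t\log j_t$. By Eq. (1), $1-\omega=\langle u_{\varphi_t(x)}-v_t,u_{\varphi_t(x)}\rangle_V$, so $\int_0^\tau(1-\omega)^2dt\le e^+_{[0,\tau]}$. Put

$$b(t)=\kappa j_t\left(\hat A-\int_0^tj_s^{-1}ds\right).$$

Then $b>0$, $b(0)=\kappa\hat A$, $b(\tau)=1$ and $b'=\kappa(\omega b-1)$. With $z=1-1/b$,

$$-\frac{d}{dt}\Lambda(b)=\kappa z\,(1-\omega-z)\le\frac\kappa4(1-\omega)^2.$$

Integrating over $[0,\tau]$ proves the claim. ∎

**Lemma 6.** If $W=V$, translating one of two images changes their squared distance by at most $\alpha^kN/4$.

**Proof.** Let $v$ be optimal on $[0,1]$ and let $\bar v_t$ be its spatial mean. For $c\in[-\frac12,\frac12]^N$ put $\psi_t=tc-\int_0^t\bar v_s\,ds$. The field $v_t(\cdot-\psi_t)-\bar v_t+c$ has flow $\varphi_t+\psi_t$, and hence the same Jacobians. Its squared norm is

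$$\|v_t\|_V^2-\alpha^k|\bar v_t|^2+\alpha^k|c|^2.$$

We can choose $c$ so that $\psi_1$ is any prescribed translation of $\mathbb T$. The intensity energy to the translated target is then unchanged. This gives one inequality, and the opposite translation gives the other. ∎
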